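\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\rk}{\operatorname{rank}_2}
\newcommand{\MAIS}{\operatorname{MAIS}}

\title{Strongly Connected Overlapping Interlinked Cycle Structures Can Be Recognised in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interlinked cycle (IC) structures of Thapa, Ong and Johnson and the overlapping interlinked cycle (OIC) structures of Vaddi and Rajan have known index coding capacity. Both are defined through special vertex sets, which are not part of an index coding problem. We ask whether the side-information graph determines these sets and whether they can be found. We give a polynomial-time algorithm that decides whether a strongly connected digraph is an OIC structure and, if so, finds a smallest family of semi-inner vertex sets. It also recognises IC structures. Once vertices of out-degree one are suppressed, the smallest family is unique unless the digraph is an IC structure. In that case the number of inner vertex sets is at most the number of prime factors, with multiplicity, of the number of transmissions saved, and this bound is sharp. In contrast, it is NP-complete to decide whether the corresponding XOR code of an arbitrary digraph meets the acyclic lower bound.
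\end{abstract}

\section{Introduction and Background}
A single unicast index coding problem \cite{BiK,YBJK} is given by a digraph $G$ on a set $V$ of $K$ vertices. Receiver $v$ wants message $v$ and knows the messages in its out-neighbourhood $N^+(v)$. The broadcast rate $\beta(G)$ is the infimum of the ratio of broadcast length to message length, over all codes from which every receiver can decode. The capacity is $1/\beta(G)$.

Let $\A$ be the adjacency matrix of $G$, and let $\Id$ and $\J$ denote identity and all-ones matrices. Let $\MAIS(G)$ be the largest order of an acyclic induced subgraph. By \cite{YBJK}, a basis of the binary row space of $\Id+\A$ gives an index code, and
\begin{equation}\label{sandwich}
\MAIS(G)\le\beta(G)\le\rk(\Id+\A).
\end{equation}

\subsection{Interlinked cycles and their overlaps}
In \cite{ICC}, Thapa, Ong and Johnson introduced IC structures, which include cycles and cliques. An IC structure has an inner vertex set that meets every cycle. Each inner vertex has exactly one path through non-inner vertices to every other inner vertex, and none to itself. The digraph is the union of these paths.

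In \cite{VaR}, Vaddi and Rajan replaced the inner vertex set by $s$ semi-inner vertex sets that overlap along a polytree, that is, an oriented tree. They showed that such an OIC structure has broadcast rate $|V_{NI}|+s$, where $V_{NI}$ is the set of non-inner vertices.

\subsection{Motivation for the recognition problem}
A transmitter is given only $G$, so it has to find out whether these results apply. In \cite[Remark 7]{ICC}, IC structures are located by exhaustive search. In \cite{VaR}, a digraph is shown not to be an IC structure by ruling out every vertex subset of the required size. The work on IC structures with outer cycles \cite{BhR,SaR} starts from a given inner vertex set. We know of no earlier polynomial-time recognition algorithm or uniqueness theorem, even for $s=1$.

Optimal scalar linear codes can be found efficiently for outerplanar graphs \cite{BeL}, for graphs with certain tree decompositions \cite{DaC,TW}, and for some digraphs on which cycle packing is optimal \cite{DSC}. These results do not cover IC structures. In fact every digraph is an induced subgraph of an IC structure: replace each missing arc by a new path of length two.

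\subsection*{Motivating Example I}
The first motivating example of \cite{VaR} has the arcs
\begin{align*}
&1\to3,4; && 2\to1; && 3\to2,4;\\
&4\to2,5,6; && 5\to3,6; && 6\to3,5.
\end{align*}
It is an OIC structure with semi-inner vertex sets $\{1,3,4\}$ and $\{3,5,6\}$, and it is not an IC structure. We want to derive both facts from the arcs without trying subsets.

\subsection*{Motivating Example II}
Take vertices $u_i,v_i$ for $i\in\mathbb Z_5$, with arcs
\[
u_i\to v_{i+1},v_{i+2};\qquad v_i\to u_i,u_{i+2}.
\]
This is an IC structure with inner vertex set $\{u_i\}$, and also with inner vertex set $\{v_i\}$. So the sets are not always determined. The optimal code saves four transmissions. We will see that such an example cannot exist when the saving is prime.

\subsection{Contributions}
Call a digraph \emph{reduced} if it is strongly connected and all its out-degrees are at least two.
\begin{itemize}
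\item We decide in $O(K^4)$ arithmetic operations whether a strongly connected digraph is an OIC structure, and we find a smallest family of semi-inner vertex sets (Theorem \ref{main}). This gives a maximum acyclic induced subgraph of every OIC structure, strongly connected or not (Corollary \ref{cor}).
\item We show that a reduced OIC structure that is not an IC structure has a unique smallest family. For reduced IC structures we give the sharp bound on the number of inner vertex sets (Theorem \ref{unique}).
\item Equality holds throughout \eqref{sandwich} for OIC structures. We show that deciding this equality for general digraphs is NP-complete (Theorem \ref{hard}).
\end{itemize}
We do not treat the problem of finding the best cover of an arbitrary digraph by such structures.

\section{Presentations of OIC Structures}
We first restate the definition of \cite{VaR}. Let $\T$ be a polytree whose nodes are subsets of $V$, the semi-inner vertex sets. We use \emph{node} and \emph{edge} for $\T$, and \emph{vertex} and \emph{arc} for $G$. The union of the nodes is the set $V_I$ of inner vertices, and $V_{NI}=V\setminus V_I$. An \emph{$I$-path} is a directed walk of positive length whose ends are inner and whose other vertices are not. Its ends may coincide. We write $S-x$ for $S\setminus\{x\}$.

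\begin{condition}\label{c1}
Adjacent nodes share exactly one vertex, and other pairs of nodes are disjoint. Each node has a \emph{private} vertex, that is, one lying in no other node.
\end{condition}

Let $P$ be the set of private vertices and $C=V_I\setminus P$ the set of \emph{common} vertices. We identify each common vertex with its edge, which divides $\T$ into a parent side and a child side. The \emph{home} $h(x)$ of a private vertex is its node. The home of a common vertex is the parent among its two nodes. For a subtree $\mathcal S$, let $\partial\mathcal S$ be the set of vertices lying in exactly one node of $\mathcal S$.

\begin{condition}\label{c2}
Each $x\in V_I$ has a subtree $\T_x$, directed away from its root $h(x)$, with $x\in\partial\T_x$. There is exactly one $I$-path from $x$ to each vertex of $\partial\T_x-x$, and no other $I$-path starts at $x$.
\end{condition}

\begin{condition}\label{c3}
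The digraph $G-V_I$ is acyclic.
\end{condition}

For $v\in V_{NI}$, let $B_v$ be the set of vertices at which walks from $v$ first meet $V_I$. Put $B_x=\{x\}$ for $x\in V_I$.

\begin{condition}\label{c4}
Each $v\in V_{NI}$ lies on an $I$-path, and $B_v$ is contained in one node.
\end{condition}

We call $\T$ a \emph{presentation} of $G$ if the four conditions hold. An OIC structure is a digraph with a presentation. An IC structure is a digraph with a one-node presentation, and it is always strongly connected. Our reductions may create loops or parallel arcs. Such digraphs have no presentation, since every arc must lie on an $I$-path.

\begin{remark}
Condition \ref{c2} makes explicit two points used in the examples and the decoding proof of \cite{VaR}. The prescribed paths include those to vertices shared with parents, and $G$ has no arcs off the prescribed paths. The further requirement in \cite{VaR}, that no cycle through $x$ avoid $h(x)-x$, follows from Lemma \ref{basic}(c) below.

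One may also read \cite{VaR} as allowing $\T_x$ to branch only at its root. Our results hold under that reading too, since every operation below replaces $\T_x$ by itself or by a contraction of itself.
\end{remark}

\begin{lemma}\label{basic}
Every presentation has the following properties.
\begin{itemize}
\item[(a)] The sets $B_w$, $w\in N^+(u)$, partition $B_u$ if $u\in V_{NI}$, and partition $\partial\T_u-u$ if $u\in V_I$.
\item[(b)] A node $S$ with two vertices in $\partial\T_x$ belongs to $\T_x$. The set $\partial\T_x-x$ then omits a vertex of $S$: it omits $x$ if $S=h(x)$, and otherwise the edge by which $\T_x$ enters $S$.
\item[(c)] If $h(x)$ is on the child side of $c$, then so is $\T_x$. Every $I$-path from $x$ then ends at $c$ or at a vertex whose home is on that side.
\end{itemize}
\end{lemma}
\begin{proof}
An overlap in (a) would give two $I$-paths with the same ends. For (b), a node outside a subtree is joined to it by at most one edge. Part (c) holds because $\T_x$ is directed away from $h(x)$.
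\end{proof}

The capacity theorem of \cite{VaR} can be written without reference to the presentation.

\begin{lemma}\label{rank}
If $G$ has a presentation with $s$ nodes, then all three terms of \eqref{sandwich} equal $|V_{NI}|+s$.
\end{lemma}
\begin{proof}
Work modulo the rows of $\Id+\A$ indexed by $V_{NI}$. By Lemma \ref{basic}(a) and induction, the unit vector of $v$ is congruent to the indicator of $B_v$. So the row of $x\in V_I$ is congruent to the indicator of $\partial\T_x$, which is the sum of the indicators of the nodes of $\T_x$. Hence the rank is at most $|V_{NI}|+s$.

An $I$-path between private vertices of different nodes leads from an ancestor to a descendant. So, as in \cite{VaR}, the set $V_{NI}$ together with one private vertex from each node is acyclic.
\end{proof}

To \emph{suppress} a vertex $u$ whose only outgoing arc is $(u,v)$, $v\neq u$, redirect all arcs entering $u$ to $v$ and delete $u$. This is a standard reduction for feedback vertex sets \cite{LeL}. The next two lemmas are proved in the appendix.

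\begin{lemma}\label{components}
Every strong component of an OIC structure is an OIC structure.
\end{lemma}

\begin{lemma}\label{suppress}
Let $G$ be strongly connected and not a cycle, and let $G'$ be obtained by suppressing a vertex. Every presentation of $G'$ is a presentation of $G$. If $G$ has a presentation with $s$ nodes, then $G'$ has one with at most $s$ nodes.
\end{lemma}

\section{Recovering the Semi-Inner Vertex Sets}
Until Section \ref{procedure}, let $G$ be a reduced OIC structure with a fixed presentation $\T$ that is unknown to us. Linear algebra over $\F$ will divide $G$ into blocks. One rational linear system for each block will give $P$. Two forcing rules will then give the common vertices that are needed.

\subsection{Splits and cuts}
Every node has at least three vertices. Indeed, a smaller node $S$ is the home of some $x$ with $\T_x=\{S\}$, and this $x$ would have out-degree at most one.

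For $v\in V_{NI}$ we have $|B_v|\ge2$, so $B_v$ lies in a unique node. Call it $h(v)$, and put $\T_v=\{h(v)\}$. Lemma \ref{basic} gives two facts.
\begin{itemize}
\item[(F1)] For every vertex $u$, each out-neighbour of $u$ is either an inner vertex in $\partial\T_u$ or a non-inner vertex whose home is in $\T_u$.
\item[(F2)] For $v\in V_{NI}$ we have $B_v\ne h(v)$. If $B_v=h(v)-y$, then $y$ joins $h(v)$ to a parent.
\end{itemize}
For the last assertion, the only other possibility in Lemma \ref{basic}(b) is that $h(y)=h(v)$ and $v$ lies on an $I$-path from $y$. Then $\T_y=\{h(y)\}$ and $B_v=\partial\T_y-y$, so $y$ has out-degree one.

Let $\mathcal S$ be a subtree and $y\in\partial\mathcal S$. Define the \emph{part} $P_{\mathcal S}(y)$ to be $\{y\}$ if $y$ is private. Otherwise let it be the set of private vertices on the side of $y$ away from $\mathcal S$. The parts of $\mathcal S$ partition $P$. The part of a common vertex has at least two elements, since it contains the private vertices of a leaf of $\T$.

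Give each vertex a label:
\[
X_v=\begin{cases}
P\setminus P_{h(v)}(v), & v\in V_I,\\
\bigcup_{y\in B_v}P_{h(v)}(y), & v\in V_{NI}.
\end{cases}
\]
Give an arc $(u,w)$ the label $X_{uw}=X_w$ if $w\in V_{NI}$, and $X_{uw}=P_{\T_u}(w)$ if $w\in V_I$. By Lemma \ref{basic}(a) and (F1),
\begin{equation}\label{partition}
X_u=\bigsqcup_{w\in N^+(u)}X_{uw},\qquad X_{uw}\in\{X_w,\,P\setminus X_w\}.
\end{equation}
Labels are nonempty and out-degrees are at least two, so $X_{uw}\subsetneq X_u$.

Call $\{X_v,P\setminus X_v\}$ the \emph{split} of $v$, and call its members the \emph{halves} of $v$. By (F2), both halves have at least two elements unless $v$ is private. Two splits \emph{cross} if each half of one meets each half of the other.

Let $W$ be the quotient of $\F^V$ by the row space of $\Id+\A$. Let $b_v\in W$ be the image of the unit vector of $v$. By \eqref{partition}, the rule $b_v\mapsto X_v$ defines a linear map from $W$ to $\F^P/\langle P\rangle$, where sets stand for their indicators. The private vertices show that this map is onto. Since $|V_I|=|P|+s-1$, Lemma \ref{rank} gives
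\begin{equation}\label{dimension}
\dim W=K-\beta(G)=|P|-1.
\end{equation}
So the map is an isomorphism, and we identify $b_v$ with the split of $v$.

Call $b_t$ a \emph{cut} if the nonzero images of the vectors $b_v$ in $W/\langle b_t\rangle$ form a disconnected matroid. The components of that matroid, viewed as sets of vertices, are the \emph{shores} of the cut. This is the usual test for a parallel connection of matroids \cite{Bry}. Cuts and shores depend only on $G$.

\begin{lemma}\label{cuts}
Let $t$ have halves $X$ and $Y$. Then $b_t$ is a cut if and only if $|X|,|Y|\ge2$ and no $b_v$ crosses $b_t$. In that case its shores are $V(X)$ and $V(Y)$, where
\[
V(X)=\{v:\text{a half of $v$ is a proper subset of $X$}\}.
\]
\end{lemma}
\begin{proof}
We have $W/\langle b_t\rangle=\F^X/\langle X\rangle\oplus\F^Y/\langle Y\rangle$. If $|X|=1$, the vertices of $Y$ form a spanning circuit, so the matroid is connected.

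Suppose $|X|,|Y|\ge2$. Then $X$ and $Y$ are circuits spanning the two summands. A split that crosses $b_t$ is nonzero in both summands, and so connects them. Any other split different from $b_t$ is nonzero in exactly one summand, according as its vertex lies in $V(X)$ or $V(Y)$.
\end{proof}

If $b_c$ is a cut, then \eqref{partition} gives $N^+(c)\subseteq V(X_c)$. Write $L_c$ for the shore containing $N^+(c)$, and put $R_c=V\setminus(L_c\cup\{c\})$. These sets also depend only on $G$.

\begin{lemma}\label{sides}
If $c\in C$, then $b_c$ is a cut, and $R_c$ is the set of vertices whose home is on the child side of $c$.
\end{lemma}
\begin{proof}
The private vertices on the parent side form $X_c$. Put $Y=P\setminus X_c$. Each half of a vertex $v$ is a union of parts of $h(v)$.

If $h(v)$ is on the child side, then $X_c$ lies within one part, so a half of $v$ is contained in $Y$. If $h(v)$ is on the parent side, then $Y$ lies within one part, so a half of $v$ is contained in $X_c$. Thus $b_c$ is a cut. It remains to show that the second containment is proper for $v\ne c$.

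If it is not proper, then $Y$ is a part of $h(v)$. This forces $h(v)=h(c)$, because otherwise the part containing $Y$ also contains a private vertex of $h(c)$. If $v$ is inner, then $v=c$, since $h(c)$ has at least three parts. If $v$ is non-inner, then $B_v=h(c)-c$, contrary to (F2).
\end{proof}

\subsection{Finding the private vertices}
Given a digraph $H$ and a vertex $z$, consider the rational system
\begin{equation}\label{system}
\xi_v=\sum_{w\in N_H^+(v)}\xi_w\quad(v\ne z),\qquad
\xi_z+\sum_{w\in N_H^+(z)}\xi_w=2.
\end{equation}

\begin{lemma}\label{linear}
Let $z\in Q\subseteq V(H)$, with $H-Q$ acyclic. Count walks of positive length that end in $Q$ and have their interior outside $Q$. Suppose that
\begin{itemize}
\item each $q\in Q$ has exactly one such walk to each vertex of $Q-q$, and none to $q$;
\item each $v\notin Q$ has exactly one to each vertex of a set $Q_v$ with $2\le|Q_v|\le|Q|-2$, and no others.
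\end{itemize}
Then \eqref{system} has a unique solution, and $Q=\{z\}\cup\{v:\xi_v=1\}$.
\end{lemma}
\begin{proof}
Write $\xi(U)=\sum_{u\in U}\xi_u$. The equations outside $Q$ are equivalent to $\xi_v=\xi(Q_v)$ for all $v\notin Q$. Given these, $\xi(N_H^+(q))=\xi(Q)-\xi_q$ for $q\in Q$. The remaining equations therefore say that $\xi(Q)=2$ and that $2\xi_q=\xi(Q)$ for $q\in Q-z$.

Thus $\xi_q=1$ on $Q-z$, and $\xi_z=3-|Q|$. For $v\notin Q$ we get $\xi_v=|Q_v|\ge2$ if $z\notin Q_v$, and $\xi_v=|Q_v|-|Q|+2\le0$ otherwise.
\end{proof}

If $G$ has no cut, then $\T$ has one node by Lemma \ref{sides}. By (F2), Lemma \ref{linear} applies with $H=G$ and $Q=P$. So any one inner vertex determines all the others.

Now suppose that $G$ has a cut. Divide the vertices $v$ for which $b_v$ is not a cut into \emph{blocks}: two are in the same block if they lie in the same shore of every cut. Fix a block $\Lambda$. For each cut, take the complement in $V$ of the shore containing $\Lambda$. The maximal sets among these complements are the \emph{branches} of $\Lambda$. We show below that they partition $V\setminus\Lambda$.

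By strong connectivity, each branch $Z$ has a vertex $u_Z$ with an arc leaving $Z$. Choose any such vertex. Form $H_\Lambda$ by keeping the arcs with tail in $\Lambda$ and, for each $Z$, the arcs from $u_Z$ that leave $Z$. Then shrink each branch to one vertex and merge parallel arcs.

\begin{lemma}\label{blocks}
The branches partition $V\setminus\Lambda$. The digraph $H_\Lambda$ satisfies the hypotheses of Lemma \ref{linear}, where $Q$ consists of $P\cap\Lambda$ and the branches.
\end{lemma}
\begin{proof}
If the shore containing $\Lambda$ is $V(P\setminus Y)$, its complement is
\[
Z(Y)=\{v:\text{a half of $v$ is contained in $Y$}\},
\]
and $Z(Y)\cap P=Y$. For $u\notin Z(Y)$, the set $Y$ is a proper subset of a half of $u$. Taking $u\in\Lambda$ shows that no two of these sets $Y$ have union $P$. Since cuts do not cross, any two are nested or disjoint.

It follows that the branches are the sets $Z(Y)$ with $Y$ maximal, and that they are disjoint. They cover $V\setminus\Lambda$ by the definition of a block. Associate the set $Y$ with the branch $Z(Y)$, and the set $\{p\}$ with $p\in P\cap\Lambda$. These sets partition $P$, and we call them \emph{atoms}. Fix a branch $Z=Z(Y)$.

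\emph{Claim 1: if $u\notin Z$ has arcs into $Z$, their labels partition $Y$.}
For any arc $(u,w)$, the set $P\setminus X_{uw}$ contains $P\setminus X_u$ and so is not contained in $Y$. Thus $w\in Z$ implies $X_{uw}\subseteq Y$. In particular $Y$ meets $X_u$, so $Y\subseteq X_u$. If $w\notin Z$, then $X_{uw}$ contains $Y$ or misses it. It must miss it, because the labels are disjoint. The claim follows from \eqref{partition}.

\emph{Claim 2: the labels of the arcs from $u=u_Z$ that leave $Z$ partition $P\setminus Y$.}
Such a label is not contained in $Y$. Hence $X_u\not\subseteq Y$, and so $P\setminus X_u\subseteq Y$. The label therefore cannot contain $Y$, and it misses $Y$. An arc from $u$ that stays in $Z$ has a label that is contained in $Y$ or contains $P\setminus Y$. Disjointness excludes the second case. Again the claim follows from \eqref{partition}.

The vertices of $\Lambda\setminus P$ are non-inner by Lemma \ref{sides}. So they induce an acyclic digraph, and each arc entering such a vertex $v$ has label $X_v$. By Claim 1 and induction, $v$ has exactly one of the counted walks to each atom contained in $X_v$, and no others. By \eqref{partition} and the two claims, each element of $Q$ has exactly one to every other element, and none to itself.

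Finally, each half of $v\in\Lambda\setminus P$ contains at least two atoms. Otherwise $v$ would be private or $b_v$ would be a cut.
\end{proof}

We may take any branch as $z$ in \eqref{system}. This recovers $P\cap\Lambda$, and every private vertex lies in a block. So \emph{if $G$ has a cut, then $P$ is determined by $G$}.

\subsection{Finding the common vertices}
Given $P$, let $C^*$ be the smallest set closed under the following rules.
\begin{itemize}
\item[(R1)] If $b_c$ is a cut and $c$ has an in-neighbour in $L_c$, then $c\in C^*$.
\item[(R2)] If $c\in C^*$ and $v\in L_c\setminus P$ has an out-neighbour in $R_c$, then $v\in C^*$.
\end{itemize}
To \emph{contract} an edge $d$ of $\T$, replace its two nodes by their union with $d$ removed.

\begin{lemma}\label{closure}
We have $C^*\subseteq C$. Contracting all edges of $C\setminus C^*$ gives a presentation $\T^*$ of $G$, which depends only on $G$ and $P$.
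\end{lemma}
\begin{proof}
A vertex $c$ as in (R1) is not private, by Lemma \ref{cuts}. If it were non-inner, each arc $(u,c)$ would give $X_c\subsetneq X_u$, placing $u$ in the shore other than $L_c$. So $c\in C$. If $c\in C$ and $v\in L_c$ is non-inner, then $v$ has no out-neighbour in $R_c$, by (F1) and Lemma \ref{sides}. So (R2) also adds only common vertices, and in particular it is well defined.

Put $V_I^*=P\cup C^*$, and let $h^*(v)$ be the image of $h(v)$ in $\T^*$. Condition \ref{c1} is clear. We check the others using the labels defined from $\T$.

\emph{Condition \ref{c3}.} By (R1), an arc entering $d\in C\setminus C^*$ comes from $R_d$, so its label is $X_d$. Thus
\begin{equation}\label{straight}
X_{uw}=X_w\subsetneq X_u\quad\text{for every arc }(u,w)\text{ with }w\notin V_I^*.
\end{equation}
Hence $G-V_I^*$ is acyclic.

\emph{Condition \ref{c4}.} Let $(v,w)$ be an arc with $v\notin V_I^*$, and suppose that $c\in C^*$ separates $h(v)$ from $h(w)$. By (R2), $h(v)$ is on the child side. Then $w=c$, by (F1) and Lemma \ref{basic}(c). So either $h^*(w)=h^*(v)$, or $w$ is an edge of $\T^*$ at $h^*(v)$. All walks from $v$ therefore first meet $V_I^*$ in the node $h^*(v)$. By strong connectivity, $v$ lies on an $I$-path of $\T^*$.

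\emph{Condition \ref{c2}.} For $x\in V_I^*$, let $\T_x^*$ be the image of $\T_x$. It is directed away from $h^*(x)$, and $x\in\partial\T_x^*$. By \eqref{partition} and \eqref{straight}, the labels of the last arcs of the new $I$-paths from $x$ partition $X_x$, with one label for each path. Let $(u,y)$ be such an arc. By (F1) and the preceding paragraph, $h^*(u)\in\T_x^*$, and $y$ lies in a node of $\T_x^*$.

Suppose that $y$ is an edge of $\T_x^*$, and hence of $\T_x$. Then $X_{uy}$ consists of all private vertices on one side of $y$. It is not the side containing $h(x)$, since that side contains $P\setminus X_x$. The other side contains a private vertex $p$ of a node of $\T_x$. But the old $I$-path from $x$ to $p$ is also a new $I$-path, with last label $\{p\}$. This contradicts disjointness.

Hence $y\in\partial\T_x^*$ and $X_{uy}=P_{\T_x^*}(y)$. The parts of $\T_x^*$ other than that of $x$ partition $X_x$. So each vertex of $\partial\T_x^*-x$ occurs as $y$ exactly once, and $x$ does not occur.

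Finally, two private vertices share a node of $\T^*$ exactly when no set $L_c$, $c\in C^*$, separates them. The edge $c$ joins the two classes that are separated by $L_c$ alone, and the class inside $L_c$ belongs to the parent. This describes $\T^*$ in terms of $G$ and $P$.
\end{proof}

\subsection{Recognition procedure}\label{procedure}
Now let $G$ be any strongly connected side-information graph. A single vertex is an IC structure, and so is a cycle, with any two of its vertices as the inner vertices. In all other cases we proceed as follows.
\begin{enumerate}
\item Suppress vertices until the digraph is reduced. Reject if it has a loop or parallel arcs.
\item Compute the vectors $b_v$, the cuts and their shores.
\item If there is no cut, solve \eqref{system} on the whole digraph for every $z$. For each unique solution, take $\{z\}\cup\{v:\xi_v=1\}$ as a one-node candidate.
\item If there is a cut, obtain $P$ by solving \eqref{system} on each $H_\Lambda$, with a branch as $z$. Compute $C^*$ and the candidate $\T^*$. Reject if any of these objects is undefined.
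\item Output a candidate that satisfies Conditions \ref{c1}--\ref{c4} in the reduced digraph. Reject if there is none.
\end{enumerate}

\begin{theorem}\label{main}
The procedure decides whether a strongly connected digraph on $K$ vertices is an OIC structure. If it is, the procedure returns a presentation with the fewest possible nodes. It uses $O(K^4)$ arithmetic operations on numbers of polynomial length. In particular, IC structures can be recognised in polynomial time.
\end{theorem}
\begin{proof}
Any output presents $G$, by Step 5 and Lemma \ref{suppress}. Conversely, suppose that $G$ has a presentation with $s$ nodes. Then the reduced digraph has a presentation $\T$ with at most $s$ nodes. If there is no cut, Step 3 finds $\T$ when $z$ is inner. Otherwise, Lemmas \ref{linear}--\ref{closure} show that Step 4 finds a presentation that is a contraction of $\T$.

The components of a binary matroid are read from its fundamental circuits after one Gaussian elimination. So Step 2 takes $O(K^4)$ operations. Steps 3 and 4 construct and solve at most $K$ systems of order at most $K$, within the same bound. To test a candidate, check Conditions \ref{c1} and \ref{c3} and count paths along a topological order of the non-inner vertices. The subtree $\T_x$ is forced: it consists of $h(x)$ and the nodes with a private vertex at which an $I$-path from $x$ ends. Each of the at most $K$ tests takes $O(K^3)$ operations.
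\end{proof}

\begin{corollary}\label{cor}
One can decide in polynomial time whether every strong component of a digraph is an OIC structure. For such digraphs, which include all OIC structures, one can find in polynomial time the capacity, an optimal index code, a maximum acyclic induced subgraph and a minimum feedback vertex set.
\end{corollary}
\begin{proof}
The inclusion is Lemma \ref{components}. Apply Theorem \ref{main} and Lemma \ref{rank} to each component. Concatenate the codes and take the union of the acyclic sets. The code length equals the size of this acyclic set, so both are optimal. The complement of the set is a minimum feedback vertex set.
\end{proof}

\begin{example}
In Motivating Example I, suppress vertex $2$. The relations in $W$ are $b_1+b_3+b_4=0$ and $b_3+b_5+b_6=0$. The only cut is $b_3$, and the blocks are $\{1,4\}$ and $\{5,6\}$. Both digraphs $H_\Lambda$ are complete on three vertices, so $P=\{1,4,5,6\}$. Since $L_3=\{1,4\}$, the arc $(1,3)$ gives $C^*=\{3\}$. The output is $\{1,3,4\}\to\{3,5,6\}$. It has two nodes, so the digraph is not an IC structure.
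\end{example}

\begin{example}
In Motivating Example II, take $z=u_0$. The solution of \eqref{system} is $(-2,1,1,1,1)$ on $u_0,\dots,u_4$ and $(-1,2,2,-1,2)$ on $v_0,\dots,v_4$. This gives the inner vertex set $\{u_i\}$. Taking $z=v_0$ gives the other one.
\end{example}

\section{Uniqueness of the Presentation}
Uniqueness can be expected only for reduced digraphs, since any two vertices of a cycle form an inner vertex set.

\begin{theorem}\label{unique}
Let $G$ be a reduced OIC structure, and let $\sigma=K-\beta(G)$.
\begin{itemize}
\item[(a)] Suppose that $G$ has a cut, as it does whenever some presentation has more than one node. Then all presentations have the same private vertices, and all contract to one presentation $\T^*$.
\item[(b)] Otherwise every presentation is a single inner vertex set of size $\sigma+1$. Distinct inner vertex sets are disjoint. Their number is at most the number of prime factors of $\sigma$, counted with multiplicity.
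\end{itemize}
The bound in (b) is attained for every $\sigma\ge2$.
\end{theorem}
\begin{proof}
Part (a) follows from Lemmas \ref{sides}--\ref{closure}. In (b), the size is given by \eqref{dimension}, and $\sigma\ge2$. Inner vertex sets that share a vertex $z$ are equal, by Lemma \ref{linear}.

To compare disjoint inner vertex sets we use the rational matrix $\Gamma=(\Id-\A)^{-1}$, which does not depend on the presentation. Fix an inner vertex set $U$. For $v,w\notin U$, let $n_{vw}$ be the number of paths from $v$ to $w$ in $G-U$, with $n_{vv}=1$. Let $D_v$ be the set of starting vertices of the $I$-paths through $v$. Note that $B_v\cap D_v=\emptyset$.

The non-inner block of $\Id-\A$ has inverse $(n_{vw})$. The matrix counting $I$-paths is $\J-\Id$. So the Schur complement of that block is $2\Id-\J$, of order $\sigma+1$, with inverse $\frac12(\Id-\frac{\J}{\sigma-1})$. Hence $\Gamma$ exists. For $i,j\in U$ and $v,w\notin U$, block inversion gives
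\begin{align}
2\Gamma_{ij}&=[i=j]-\tfrac{1}{\sigma-1},\label{g1}\\
2\Gamma_{vi}&=[i\in B_v]-\tfrac{|B_v|}{\sigma-1},\label{g2}\\
2\Gamma_{iv}&=[i\in D_v]-\tfrac{|D_v|}{\sigma-1},\label{g3}\\
2\Gamma_{vw}&=2n_{vw}+|B_v\cap D_w|-\tfrac{|B_v||D_w|}{\sigma-1}.\label{g4}
\end{align}
Here a bracket is $1$ if its statement holds and $0$ otherwise.

Let $U'$ be another inner vertex set, with corresponding sets $B'_i$ and $D'_i$. For $v\in U'$, compute $\Gamma_{vv}$ by \eqref{g4} for $U$ and by \eqref{g1} for $U'$. This gives
\[
|B_v|\,|D_v|=\sigma .
\]
By (F2), $2\le|B_v|\le\sigma-1$, so the same bounds hold for $|D_v|$. By symmetry they hold for $|D'_i|$, $i\in U$.

Next compute $\Gamma_{vi}$ by \eqref{g2} for $U$ and by \eqref{g3} for $U'$. This shows that $|B_v|\equiv|D'_i|\pmod{\sigma-1}$, so $|B_v|=|D'_i|$ for all $v\in U'$ and $i\in U$. Thus $|B_v|$ is constant on $U'$, and so is $|D_v|$.

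For distinct $v,w\in U'$, equations \eqref{g4} and \eqref{g1} now give
\[
2n_{vw}+|B_v\cap D_w|=1.
\]
So $n_{vw}=0$, and every path between two vertices of $U'$ meets $U$. The same holds with $U$ and $U'$ exchanged. Therefore every $I$-path for $U$ contains exactly one vertex of $U'$.

Let $U_0=U,U_1,\dots,U_{r-1}$ be all the inner vertex sets. Let $m_k$ be the value of $|B_v|$ on $U_k$ for $k\ge1$, and put $m_0=\sigma$. The size $|B_v|$ strictly decreases along the interior of an $I$-path. So we may number the sets so that $m_0>m_1>\dots>m_{r-1}>1$, and every $I$-path visits them in this order.

The $m_k$ paths leading from a vertex of $U_k$ to their next visit to $U$ can be grouped by their vertex in $U_{k+1}$. Each group has $m_{k+1}$ members, so $m_{k+1}$ divides $m_k$. Hence $\sigma$ is a product of $r$ integers greater than one, which proves the bound.

For sharpness, let $\sigma=p_1\cdots p_r$ with each $p_k$ prime. Take the vertex set $\mathbb Z_r\times\mathbb Z_{\sigma+1}$. For $1\le k\le r$ and $0\le j<p_k$, add the arcs
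\[
(k-1,a)\to\bigl(k,\;a+j\,p_1\cdots p_{k-1}+[k=1]\bigr).
\]
By mixed-radix expansion, the walks of length $r$ from any vertex add each of $1,\dots,\sigma$ to its second coordinate exactly once. So each of the $r$ layers is an inner vertex set, and the digraph is reduced.
\end{proof}

\begin{remark}
The paths between two inner vertex sets factor $\J-\Id$ into two square zero-one matrices with constant line sums at least two. Such pairs are the clique and stable set matrices of partitionable graphs, which arose in the study of the strong perfect graph conjecture \cite{Pad,CGPW}. The mixed-radix factorisation above is the classical one from \cite{deB,CGPW}. Theorem \ref{unique} shows that factorisations of this kind are the only source of different private vertex sets in a reduced OIC structure.
\end{remark}

\section{Hardness for General Digraphs}
By Lemma \ref{rank}, the two ends of \eqref{sandwich} agree on OIC structures. This property alone is hard to recognise.

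\begin{theorem}\label{hard}
It is NP-complete to decide whether $\MAIS(G)=\rk(\Id+\A)$, even for symmetric digraphs.
\end{theorem}
\begin{proof}
An acyclic set of that size is a certificate. Holyer \cite{Hol} proved that it is NP-complete to decide whether the edges of a graph can be partitioned into triangles. We may assume that every edge lies in a triangle.

Form a ground set $E$ consisting of four copies of the edge set and four new points $q_{\Delta,1},\dots,q_{\Delta,4}$ for each triangle $\Delta$. For each $\Delta$ take five sets. Four of them consist of the $k$th copy of the edges of $\Delta$ together with $q_{\Delta,k}$. The fifth is $\{q_{\Delta,1},\dots,q_{\Delta,4}\}$. These sets have four points each, cover $E$, and pairwise share at most one point.

A partition of $E$ into these sets restricts to a triangle partition on the first copy. Conversely, a triangle partition gives a partition of $E$: use the first four sets for its triangles and the fifth set for all other triangles.

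Let $G$ have a vertex for each pair $(F,t)$, where $F$ is one of the sets and $t\in F$. Assign to it the indicator of $F-t$ in $\F^E$. Join two distinct vertices in both directions when their vectors have inner product one. The four vectors from $F$ are orthonormal and so span $\F^F$. Thus the matrix $\mathbf M$ whose rows are all the vectors has full column rank, and $\Id+\A=\mathbf M\mathbf M^{\mathsf T}$ has rank $|E|$.

An acyclic set is a family of pairwise orthogonal vectors. Vectors from different sets $F$ are orthogonal exactly when their supports are disjoint. Any $k\ge1$ vectors from one $F$ cover at least $k$ points, with equality only for $k=4$. So an acyclic set of size $|E|$ exists exactly when some of the sets partition $E$.
\end{proof}

\appendices
\section{Proof of Lemma \ref{components}}
First, inner vertices with the same home $S$ are mutually reachable. Each reaches the private vertices of $S$. A private vertex $p$ of $S$ reaches a common vertex $c$ with home $S$ by an $I$-path, unless $\T_p$ contains the edge $c$. In that case $p$ reaches a private vertex of the child, which has an $I$-path to $c$. Also, private vertices of a child always reach those of its parent, through the common vertex.

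Call an edge \emph{used} if it is an edge of some $\T_x$. If a used edge leads from $S$ to $S'$, then $h(x)$ is $S$ or an ancestor of $S$, and $x$ reaches the private vertices of $S'$. So the inner vertices with homes $S$ and $S'$ lie in one strong component.

Delete the unused edges. Let $\T'$ be one of the resulting subtrees, and let $V_I'$ be the set of inner vertices with home in $\T'$. An $I$-path from $V_I'$ ends in $V_I'$ or at an unused edge entering $\T'$. By Lemma \ref{basic}(c) and Condition \ref{c2}, an $I$-path can change sides of an unused edge only from the child side to the parent side. So paths of the second kind lie on no closed walk.

The strong component containing $V_I'$ is therefore the union of $V_I'$ and the $I$-paths between its vertices. It is presented by $\T'$, with each node $S$ replaced by $S\cap V_I'$ and with the same subtrees $\T_x$. Indeed, the sets $\partial\T_x$ and $B_v$ are replaced by their intersections with $V_I'$. If such a set $B_v\cap V_I'$ has at least two elements, its node belongs to $\T'$ by Lemma \ref{basic}(b).

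A strong component without inner vertices is a single vertex, by Condition \ref{c3}. It is an IC structure. \hfill$\square$

\section{Proof of Lemma \ref{suppress}}
Let $(u,v)$ be the only arc leaving the suppressed vertex. Both digraphs are strongly connected, so the first half of Condition \ref{c4} is automatic. If $u\notin V_I$, suppression preserves the $I$-paths, the cycles outside $V_I$ and the sets $B_w$, and $B_u=B_v$. So a polytree avoiding $u$ presents $G$ if and only if it presents $G'$.

It remains to find a presentation of $G$ that has the fewest nodes and avoids $u$. Start with any presentation with the fewest nodes.

\subsection*{Every node has at least three vertices}
If a smaller node were the only node, $G$ would be a single vertex or a cycle. So a smaller node is a leaf $S=\{p,c\}$ of $\T$, with $p$ private and $c$ shared with a node $S'$.

Suppose that $S$ is the child. The only $I$-path from $p$ ends at $c$, and there is none from $c$ to $p$. Delete $S$ from $\T$ and from each $\T_x$, making $p$ non-inner. The $I$-paths that ended at $p$ now continue to $c$. Correspondingly, $c$ replaces $p$ in each $\partial\T_x$ with $x\neq p$ and $S\in\T_x$.

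Suppose that $S$ is the parent. The only $I$-path from $c$ ends at $p$. Strong connectivity forces $S'\in\T_p$, so there is no $I$-path from $p$ to $c$. Only $\T_p$ and $\T_c$ contain $S$. Delete $S$ and put $p$ in place of $c$ in $S'$, making $c$ non-inner. The $I$-paths that ended at $c$ now continue to $p$, and $p$ replaces $c$ in the corresponding sets $\partial\T_x$.

In both cases the same replacement is made in the sets $B_w$, which still lie in single nodes. No cycle of non-inner vertices appears, since no $I$-path is closed. We obtain a presentation with fewer nodes, a contradiction.

\subsection*{Moving the inner vertex}
Suppose that $u$ is inner. As all nodes have at least three vertices, $|\partial\T_u-u|\ge2$. So $v$ is non-inner, and $B_v=\partial\T_u-u$ lies in one node.

If $\T_u$ had more than one node, a leaf other than its root would contain two vertices of $B_v$, and hence all of $B_v$. Another leaf of the underlying tree of $\T_u$ would contribute a vertex of $B_v$ outside the first leaf. This is impossible, so $B_v=h(u)-u$.

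Let $v$ lie on an $I$-path from $x$. By Lemma \ref{basic}(b), the vertex $u$ is either $x$ or an edge joining $h(u)$ to a parent. The second case contradicts the definition of home. So $x=u$, and $(u,v)$ is the only arc entering $v$.

Replace $u$ by $v$ in every node containing $u$. The $I$-paths into $u$ gain the arc $(u,v)$, and those out of $u$ lose it. All other $I$-paths are unchanged, and every cycle through $u$ contains $v$. This gives a presentation with the same number of nodes that avoids $u$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{BiK} Y. Birk and T. Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.
\bibitem{YBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol, ``Index coding with side information,'' in \emph{Proc. IEEE FOCS}, 2006.
\bibitem{ICC} C. Thapa, L. Ong and S. J. Johnson, ``Interlinked cycles for index coding: Generalizing cycles and cliques,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 6, 2017; corrected version, arXiv:1603.00092v2.
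\bibitem{VaR} M. B. Vaddi and B. S. Rajan, ``A generalisation of interlinked cycle structures and their index coding capacity,'' arXiv:1901.06804.
\bibitem{BhR} K. V. Bharadwaj and B. S. Rajan, ``Index codes for interlinked cycle structures with outer cycles,'' arXiv:1804.06703.
\bibitem{SaR} S. Sasi and B. S. Rajan, ``On the structure of interlinked cycle structures with interlocked outer cycles,'' arXiv:1805.00706.
\bibitem{BeL} Y. Berliner and M. Langberg, ``Index coding with outerplanar side information,'' in \emph{Proc. IEEE ISIT}, 2011.
\bibitem{DaC} S. H. Dau and Y. M. Chee, ``Polynomial time algorithm for min-ranks of graphs with simple tree structures,'' arXiv:1304.6832.
\bibitem{TW} ``Efficient algorithms for minrank and index coding for low-treewidth graphs,'' arXiv:2612.09939.
\bibitem{DSC} S. H. Dau, V. Skachek and Y. M. Chee, ``Optimal index codes with near-extreme rates,'' arXiv:1202.1150.
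\bibitem{LeL} H. Levy and D. W. Low, ``A contraction algorithm for finding small cycle cutsets,'' \emph{J. Algorithms}, vol. 9, 1988.
\bibitem{Bry} T. H. Brylawski, ``A combinatorial model for series-parallel networks,'' \emph{Trans. Amer. Math. Soc.}, vol. 154, 1971.
\bibitem{Pad} M. W. Padberg, ``Perfect zero-one matrices,'' \emph{Math. Programming}, vol. 6, 1974.
\bibitem{CGPW} V. Chv\'atal, R. L. Graham, A. F. Perold and S. H. Whitesides, ``Combinatorial designs related to the strong perfect graph conjecture,'' \emph{Discrete Math.}, vol. 26, 1979.
\bibitem{deB} N. G. de Bruijn, ``On number systems,'' \emph{Nieuw Arch. Wisk.} (3), vol. 4, 1956.
\bibitem{Hol} I. Holyer, ``The NP-completeness of some edge-partition problems,'' \emph{SIAM J. Comput.}, vol. 10, 1981.
\end{thebibliography}
\end{document}
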